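\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,xspace,algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\w}{\bm{w}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bs}{\bm{s}}
\newcommand{\be}{\bm{e}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bsig}{\bm{\sigma}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dlat}{d^{\mathrm{lat}}}
\newcommand{\eres}{\varepsilon^{\mathrm{res}}_{\lambda}}
\newcommand{\eden}{\varepsilon^{\mathrm{den}}_{\lambda}}
\newcommand{\catmads}{{\sf CatMADS}\xspace}
\DeclareMathOperator{\sign}{sign}
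\DeclareMathOperator{\dive}{div}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Optimal accuracy without a categorical distance\\ for weakly convex blackboxes with regular hidden encodings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blackbox solvers for categorical variables spend many evaluations on learning a distance between categories. This work determines what accuracy such a distance can buy when the categories stand for unknown low-dimensional descriptors. The objective is a possibly nonsmooth function of the descriptors of $n$ variables, and is $1/n$-Lipschitz in each of them. The descriptors of each variable fill a convex body with resolution $h$, and their density is locally even up to a relative error $\theta$.
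The classical Metropolis algorithm, which uses no distance and learns none, is shown to reach an expected global error $O(\theta+\sqrt h)$ on convex problems. On weakly convex problems with a fixed modulus, it reaches an expected proximal gap $O(\theta^2+h^{2/3})$, measured in the hidden distance with all variables moving jointly. The number of evaluations is linear in $n$.
For small $h$, both terms are optimal up to constant factors: in the worst case, any algorithm needs a number of evaluations exponential in $n$ to improve them. For the term in $h$, this holds even if the exact descriptors are supplied. For the term in $\theta$, it holds even if the distance is supplied within a factor $1\pm\theta$.
Extensions cover convex constraints and, at a resolution of order $1/n$, approximate Clarke stationarity without any convexity.
\end{abstract}

\section{Introduction}

A categorical variable in a simulation often selects an item from a catalog, such as an alloy, a solvent or a beam section. The simulator reacts to physical properties of the item, while the optimizer only sees a label. This observation underlies latent-variable surrogate models~\cite{ZhTaChAp}. It also suggests a way to optimize: estimate which labels are similar, then search among similar labels.

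The \catmads framework of Audet, Diouane, Hall\'e-Hannan, Le~Digabel and Tribes~\cite{CatMADS} follows this plan. It polls the nearest categories for a problem-specific distance, and its prototype fits that distance on a design of experiments that takes one fifth of the budget. A sequel derives the distance from Gaussian processes~\cite{CatGP}. The convergence theory of \catmads is valid for every distance, so it cannot tell a good distance from a bad one. It also leaves aside, on grounds of cost, the strongest type of local minimum, in which all variables move together.

Two questions remain. If a correct distance exists but is hidden, can one optimize as accurately as someone who knows it? And can joint optimality with respect to that distance be reached without polling an exponentially large neighborhood? This work answers both, up to constant factors, in the model described below.

\subsection*{Notation}
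Boldface indicates a vector, $\x_{(k)}$ is the $k$-th iterate, and $\x_{-i}$ lists all variables of $\x$ but the $i$-th. The norm $\|\cdot\|$ is Euclidean. A subset of $K$ is \emph{$h$-dense} if every point of $K$ is within $h$ of it. The grid $\mathcal G_\ell$ consists of the midpoints of the $\ell$ equal subintervals of $[-\frac12,\frac12]$. Relative entropy and total variation distance are written $\KL$ and $\TV$. The positive constants $C$ (large) and $\kappa$ (small) depend only on the parameter $D$ introduced next, and may change from line to line.

\subsection{Scope}

The problem is to minimize a blackbox $f$ over $\X=\X_1\times\dots\times\X_n$. Each $\X_i$ is a finite set of categories, a finite range of integers or a compact interval. An algorithm may be randomized and adaptive. It receives exact values of $f$, only at points of $\X$. Constraints are treated in Corollary~\ref{cor:constraints}.

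Fix $D\ge2$ and an integer $q\le D$. An \emph{encoding} assigns to each $c\in\X_i$, in a Borel way, a \emph{descriptor} $\z_i(c)\in K_i$. Here $K_i\subset\R^{q_i}$ is a compact convex set with $q_i\le q$, which has diameter at most one and contains a ball of radius $1/D$. Write $K=K_1\times\dots\times K_n$ and $\z(\x)=(\z_1(x_1),\dots,\z_n(x_n))$. The \emph{latent distance} is
\[
\dlat(\x,\y)=n^{-1/2}\,\|\z(\x)-\z(\y)\|\le1 .
\]
Each $\X_i$ carries a probability measure $p_i$, called its \emph{weights}, from which the algorithm can sample. The weights are uniform unless stated otherwise.

\begin{definition}[Regular encoding]\label{def:regular}
Let $0<h\le1$ and $0\le\theta<1$. An encoding is {\em $(h,\theta)$-regular} for the weights if, for each $i$, there is a random pair $(X,\bU)\in\X_i\times K_i$ such that
\begin{itemize}
\item $X$ has law $p_i$ and $\|\z_i(X)-\bU\|\le h$ almost surely;
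\item $\bU$ has a density on $K_i$ proportional to $a(\bu)e^{-V(\bu)}$, where $|a-1|\le\theta$ and $V$ is $D$-Lipschitz.
\end{itemize}
\end{definition}

Thus $h$ is the resolution of the catalog. Gradual variations of its density are absorbed by $V$, and $\theta$ measures the abrupt ones. Examples are given in Section~\ref{sec:weights}.

\begin{definition}[Latent classes]\label{def:class}
The function $f$ is {\em latently Lipschitz} if $f=F\circ\z$, where $F:\R^{q_1+\dots+q_n}\to\R$ satisfies
\begin{equation}\label{eq:lip}
|F(\bu)-F(\bv)|\le\frac1n\sum_{i=1}^n\|\bu_i-\bv_i\| .
\end{equation}
It belongs to $\mathcal F_\lambda$, for $\lambda\ge0$, if in addition $F+\frac{\lambda}{4n}\|\cdot\|^2$ is convex.
\end{definition}

The right side of~\eqref{eq:lip} is a distance of Gower type~\cite{Gower}. Other Lipschitz constants are handled by rescaling $f$. The class $\mathcal F_0$ is the convex case. For $\lambda>0$, the function $F$ is weakly convex; finite maxima of smooth nonconvex functions with bounded Hessians are typical examples. Neither $F$, nor the encoding, nor the sets $K_i$ are available to the algorithm studied here.

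\subsection{Objectives, contributions and organization}

The objective is to find the best accuracy attainable with a budget that is not exponential in $n$. Accuracy is measured by the proximal gap
\begin{equation}\label{eq:gap}
\Gamma_\lambda(\x)=\sup_{\y\in\X}\Big\{f(\x)-f(\y)-\tfrac\lambda2\,\dlat(\x,\y)^2\Big\},
\end{equation}
which is the global error $f(\x)-\inf f$ when $\lambda=0$. The answer involves the two quantities
\[
\eden(\theta)=\min\{\theta,\ \theta^2/\lambda\}
\qquad\text{and}\qquad
\eres(h)=\min\{h^{1/2},\ (h^2/\lambda)^{1/3}\},
\]
where the second entry of each minimum is omitted if $\lambda=0$.

The main contribution is Theorem~\ref{thm:main}. For $f\in\mathcal F_\lambda$, an $(h,\theta)$-regular encoding and $\lambda h\le1$, the Metropolis algorithm reaches the expected gap $C(\eden(\theta)+\eres(h))$ with a number of evaluations linear in $n$. Neither $h$ nor $\theta$ has to decrease as $n$ grows. Without any convexity, the same algorithm reaches approximate Clarke stationarity with respect to the hidden descriptors, provided that $h$ is a small multiple of $1/n$ (Theorem~\ref{thm:clarke}).

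The second contribution shows that the first accuracy is optimal when $(1+\lambda)h$ is small (Theorem~\ref{thm:optimal}). On every catalog that is $h$-dense and $h/D$-separated, an algorithm given the exact descriptors needs exponentially many evaluations to go below $\kappa\,\eres(h)$ (Theorem~\ref{thm:exact}). An algorithm given the order of the categories, and their distances within a factor $1\pm\theta$, needs exponentially many to go below $\kappa\,\eden(\theta)$ when this is large compared to $h$ (Theorem~\ref{thm:approx}). These are worst-case bounds, and they apply to every way of learning a distance from evaluations.

In this model, the best accuracy therefore requires only one number per category: the volume of latent space that the category represents. Further knowledge of the distance improves the accuracy by at most a constant factor. If the volumes are wrong, a subexponential budget cannot always make up for it.

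Section~\ref{sec:framework} presents the algorithm, Section~\ref{sec:analysis} analyzes it, and Section~\ref{sec:lower} proves the lower bounds. The limits of the model are discussed in Section~\ref{sec:discussion}.

\subsection{Essential concepts of \catmads}

Given a distance $d^{\mathrm{cat}}$ and an integer $m$, the categorical poll of~\cite{CatMADS} tries the $m$ categorical components nearest to that of the incumbent. An optional extended poll starts quantitative descents from the neighbors that are only slightly worse than the incumbent. Four types of local minima are distinguished, according to which kinds of variables may change simultaneously. In the strongest type, written [cat--int--cont], a point is compared with the full product of its categorical, integer and continuous neighborhoods. The four types coincide when all variables are categorical.

\subsection{Related work}

Mixed-variable direct search gives asymptotic stationarity in the continuous variables, and optimality over prescribed discrete neighborhoods~\cite{AACW,AuDe,CatMADS,GLLR}. Methods that fit distances or latent coordinates~\cite{CatMADS,CatGP,ZhTaChAp} assess them by experiments. These works do not bound the quality of a solution in terms of a hidden geometry.

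When the geometry is known, Larson, Leyffer, Palkar and Wild~\cite{LLPW} minimize convex blackboxes exactly on integer grids. Exponential oracle lower bounds for mixed-integer convex problems appear in~\cite{BJKM,Kerger}. Optimization under hidden convexity~\cite{FHH} allows an unknown change of variables, but it takes gradient steps in a continuous parametrization. Labels provide no such parametrization.

The algorithm studied here is not new: it is the Metropolis chain~\cite{Metropolis} at a fixed temperature. Annealing has polynomial guarantees for convex and approximately convex functions~\cite{BLNR,KaVe}, through random walks that use the Euclidean geometry. Walks that update one coordinate at a time mix in polynomial time on convex bodies~\cite{LaVe,NaSr}, and such updates do not depend on how the values of a coordinate are labeled. However, transferring a mixing bound to an $(h,\theta)$-regular catalog by comparing densities loses a factor exponential in $n$ when $h$ and $\theta$ are fixed.

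The analysis below avoids mixing. It follows the principle of locally stationary distributions of Liu, Mohanty, Raghavendra, Rajaraman and Wu~\cite{LMRRW}; see also~\cite{BCESZ}. Lemma~\ref{lem:equilibrium} is a version of that principle, combined with the usual minorization of independence samplers~\cite{MeTw}. The main new ingredient is Lemma~\ref{lem:parts}, an integration by parts for subgradients taken at the points of an irregular catalog. Proximal measures for weakly convex functions come from~\cite{DaDr}. The lower bounds hide the better points in an exponentially unlikely region, as is done for approximately convex functions in~\cite{RiLi,SiVo}. The functions built here are exactly convex.

\section{A distance-free framework}\label{sec:framework}

Algorithm~\ref{algo} redraws one variable at a time and tolerates a small random deterioration. It uses $N$ evaluations and treats all types of variables alike.

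\begin{algorithm}[htb]
\small
0.~\textbf{Initialization}. Choose a temperature $\tau\in(0,1]$ and a budget $N$. Draw $\x_{(0)}$ from $p=p_1\otimes\dots\otimes p_n$.

\smallskip
For $k=0,1,\dots,N-2$, perform Steps 1 and 2.

\smallskip
1.~\textbf{Poll}. Draw $i$ uniformly in $\{1,\dots,n\}$. Obtain $\y$ from $\x_{(k)}$ by redrawing its $i$-th variable from $p_i$.

\smallskip
2.~\textbf{Update}. Draw an exponential variable $\xi$ of mean one. Set $\x_{(k+1)}=\y$ if $f(\y)\le f(\x_{(k)})+\tau\xi/n$, and $\x_{(k+1)}=\x_{(k)}$ otherwise.

\smallskip
3.~\textbf{Termination}. Return $\hat\x=\x_{(k)}$, with $k$ uniform in $\{0,\dots,N-1\}$.
\caption{The Metropolis algorithm with weights $p_1,\dots,p_n$.}\label{algo}
\end{algorithm}

\subsection{Choice of the weights}\label{sec:weights}

The next result gives three sources of regular encodings.

\begin{proposition}[Regular catalogs]\label{prop:weights}
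Let the sets $\X_i$ be finite.
\begin{enumerate}
\item[i)] If the descriptors are $h$-dense in $K_i$, and $p_i(c)$ is proportional to the volume of the Voronoi cell of $\z_i(c)$ in $K_i$, then the encoding is $(h,0)$-regular.
\item[ii)] Let $K_i$ be the image of a known interval under an unknown map with difference quotients in $[1-\theta,1+\theta]$. If the preimages of the descriptors are known and $h/2$-dense, then their Voronoi weights make the encoding $(h,\theta)$-regular.
\item[iii)] Let each variable have $\ell$ descriptors, drawn independently from an unknown density on $K_i$ with a $D$-Lipschitz logarithm. If $\theta,\beta\in(0,1)$ and $\ell\ge Ch^{-q}\theta^{-2}\log\frac{2n}{h\beta}$, then the encoding is $(h,\theta)$-regular for uniform weights with probability at least $1-\beta$.
\end{enumerate}
\end{proposition}

\begin{proof}
For i), take $\bU$ uniform and let $X$ be its nearest category. For ii), do the same in the known interval and apply the unknown map. The resulting density is proportional to a function with values in $[\frac{1-\theta^2}{1+\theta},\frac{1-\theta^2}{1-\theta}]=[1-\theta,1+\theta]$.

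For iii), partition $K_i$ into the Voronoi cells of a maximal $h/2$-separated set. The cell with center $\bu$ has diameter at most $h$ and contains $\bu+\frac h4(K_i-\bu)$ up to a null set. Its probability is thus at least $e^{-D}(h/4)^q$. By Chernoff's inequality and a union bound, with probability at least $1-\beta$ every cell of every variable receives its expected number of descriptors up to a factor $1\pm\theta$. Take $X$ uniform, and draw $\bU$ from the sampling density restricted to the cell of $\z_i(X)$.
\end{proof}

In i), the weights are uniform when the descriptors are the cell centers of a regular subdivision of a box, however they are labeled. In particular, an integer variable with $\ell$ values has $h=1/(2\ell)$ and $\theta=0$, even if its values are shuffled. A continuous variable satisfies Definition~\ref{def:regular} with $\theta=0$ and any $h$.

\subsection{Comparison with distance-based polls}

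Polling nearest neighbors does not provide the guarantees sought here, even with the exact latent distance.

\begin{proposition}[Poor distance-induced local minima]\label{prop:poll}
Let all variables be categorical, with $\X=\mathcal G_\ell^{\,n}$, $\ell\ge3$ odd, and the identity encoding. For every distance $d^{\mathrm{cat}}$ fixed in advance and every $m<e^{n/8}$, there is $f\in\mathcal F_0$ such that none of the $m$ nearest neighbors of $\bm0$ improves on $\bm0$, although $f(\bm0)-\min f\ge1/12$.
\end{proposition}

\begin{proof}
For $\bsig\in\{\pm1\}^n$, let $F_{\bsig}(\bu)=\min_{0\le t\le1}\{\frac1n\|\bu-t\bsig\|_1-\frac t4\}$. This function is convex, satisfies~\eqref{eq:lip} and vanishes at $\bm0$. Its value at the grid point $\frac{\ell-1}{2\ell}\bsig$ is at most $-1/12$. If $F_{\bsig}(\y)<0$, then $\sigma_iy_i>0$ for more than $3n/4$ indices. For fixed $\y$ and uniform $\bsig$, this has probability at most $e^{-n/8}$ by Hoeffding's inequality. A union bound over the neighbors concludes.
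\end{proof}

On the same problems, Theorem~\ref{thm:main} gives the expected error $C/\sqrt\ell$ after $O(n\ell^2)$ evaluations.

\section{Convergence analysis}\label{sec:analysis}

Throughout this section, $f=F\circ\z$ is latently Lipschitz, the encoding is $(h,\theta)$-regular, and Algorithm~\ref{algo} is run with
\begin{equation}\label{eq:budget}
h\le\tau\le1\qquad\text{and}\qquad N\ge\frac{n}{(1-\theta)\,\tau^{q+3}} .
\end{equation}
After the optimality measures are described, the analysis has three parts. Section~\ref{sec:equilibrium} shows that a typical variable is nearly at equilibrium given the others. Section~\ref{sec:calculus} converts this into a variational inequality in the latent space. Sections~\ref{sec:main} and~\ref{sec:clarke} apply that inequality to two test maps.

\subsection{Types of approximate minima}

The gap~\eqref{eq:gap} gives a quantitative form of the [cat--int--cont] minimum. If $\lambda>0$ and $\Gamma_\lambda(\x)\le\varepsilon$, then $f(\x)\le f(\y)+2\varepsilon$ whenever $\dlat(\x,\y)^2\le2\varepsilon/\lambda$. This neighborhood allows small simultaneous changes of all variables, and arbitrary changes of up to $2\varepsilon n/\lambda$ of them. For functions that are only Lipschitz, a first-order measure is used instead.

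\begin{definition}[Latent stationarity measure]
Let $\partial_\delta F(\bu)$ be the closed convex hull of the Clarke subdifferentials of $F$ at the points $\bu'$ with $\max_i\|\bu_i'-\bu_i\|\le\delta$, as in~\cite{Goldstein}. The {\em latent stationarity measure} is
\[
\chi_\delta(\x)=\min_{\bv\in\partial_\delta F(\z(\x))}\ \max_{\bu\in K}\ \langle\bv,\z(\x)-\bu\rangle .
\]
\end{definition}

The equality $\chi_0(\x)=0$ says that $\z(\x)$ is Clarke stationary for $F$ on $K$. This includes the directions of the categorical descriptors.

\subsection{Local equilibrium}\label{sec:equilibrium}

Let $\pi$ be the probability measure on $\X$ proportional to $e^{-nf/\tau}p$. Let $H_i$ be the Markov kernel that redraws $x_i$ from $\pi(\cdot\mid\x_{-i})$, and let $\nu_k$ be the law of $\x_{(k)}$.

\begin{lemma}[Local equilibrium]\label{lem:equilibrium}
Under~\eqref{eq:budget},
$\displaystyle\ \frac1{nN}\sum_{k=0}^{N-1}\sum_{i=1}^n\TV(\nu_k,\nu_kH_i)\le C\tau$.
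\end{lemma}

\begin{proof}
Let $T_i$ be the kernel of one iteration, given that the index $i$ is drawn. It is reversible with respect to $\pi$. Fix $\x_{-i}$, and let $\phi$ be $nF$ as a function of its $i$-th block. Then $\phi$ is $1$-Lipschitz. Let $\bu_\star$ minimize $\phi$ on $K_i$. From any value of $x_i$, the kernel $T_i$ dominates the measure
\[
e^{-(\phi(\z_i(c))-\phi(\bu_\star))/\tau}\,p_i(dc),
\]
which is a multiple of $\pi(\cdot\mid\x_{-i})$. To bound its mass, take $(X,\bU)$ from Definition~\ref{def:regular}. The event $\bU\in\bu_\star+\tau(K_i-\bu_\star)$ has probability at least $\frac12(1-\theta)e^{-D}\tau^q$, and it implies $\|\z_i(X)-\bu_\star\|\le2\tau$. The mass is therefore at least $\alpha=\frac12(1-\theta)e^{-D-2}\tau^q$. Hence $T_i=\alpha H_i+(1-\alpha)T_i'$ for a Markov kernel $T_i'$ that preserves $\pi$.

The chain rule gives $\KL(\nu\|\pi)=\KL(\nu H_i\|\pi)+\KL(\nu\|\nu H_i)$ for any $\nu$. Convexity of the relative entropy and the data processing inequality for $T_i'$ then yield
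\[
\KL(\nu_{k+1}\|\pi)\le\KL(\nu_k\|\pi)-\frac\alpha n\sum_{i=1}^n\KL(\nu_k\|\nu_kH_i),
\]
where $\nu_N$ is defined by one further iteration. The oscillation of $f$ is at most one, so $\KL(\nu_0\|\pi)\le n/\tau$. After summation, the average of $\KL(\nu_k\|\nu_kH_i)$ over $k$ and $i$ is at most $n/(\alpha\tau N)\le C\tau^2$. The inequalities of Pinsker and Jensen conclude.
\end{proof}

\subsection{Nonsmooth calculus on a catalog}\label{sec:calculus}

The next lemma concerns one variable, whose index is dropped: $K\subset\R^q$, $\z$ and $p$ stand for $K_i$, $\z_i$ and $p_i$. The subgradients in it are taken at the descriptors themselves. This matters because partial subgradients of a nonsmooth function, taken at different points, need not form a subgradient.

\begin{lemma}[Integration by parts]\label{lem:parts}
Let $\phi:\R^q\to\R$ be $1$-Lipschitz, with $\phi+\frac\lambda4\|\cdot\|^2$ convex. Let $\bs(c)$ be measurable, with $\|\bs(c)\|\le1$ and
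\[
\phi(\bv)\ge\phi(\z(c))+\langle\bs(c),\bv-\z(c)\rangle-\tfrac\lambda4\|\bv-\z(c)\|^2\qquad\text{for all }\bv\in\R^q.
\]
Let $\bY:K\to K$ be $M$-Lipschitz, with $M\ge1$, and set $\w(\bu)=\bu-\bY(\bu)$. If $X$ has law proportional to $e^{-\phi(\z(c))/\tau}p(dc)$, then
\[
\E\big[\langle\bs(X),\w(\z(X))\rangle-\vartheta\,\|\w(\z(X))\|\big]\le CM\tau,
\qquad\text{where }\vartheta=\theta+Ch\,(\tau^{-1}+\lambda).
\]
\end{lemma}

\begin{proof}
Note that $\|\w\|\le1$ and that $\w$ is $2M$-Lipschitz. Let $Q$ be the law of the pair $(X,\bU)$ in Definition~\ref{def:regular}. Consider the probability measures
\[
P\propto e^{-\phi(\z(X))/\tau}\,Q\qquad\text{and}\qquad P_0\propto a(\bU)^{-1}e^{-\phi(\bU)/\tau}\,Q,
\]
with expectations $\E$ and $\E_0$. Under $P$, the category $X$ has the law in the statement. Under $P_0$, the point $\bU$ has a density $\varrho\propto e^{-V-\phi/\tau}$ on $K$. Under both, $\|\z(X)-\bU\|\le h$.

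\smallskip\noindent\emph{Step 1: the continuous inequality.}
Let $\bm n$ be the outer normal of $K$. Since $\bY$ takes values in $K$, one has $\langle\w,\bm n\rangle\ge0$ on $\partial K$. The divergence theorem gives $\int_K\dive(\varrho\w)\ge0$, that is,
\begin{equation}\label{eq:stein}
\E_0\langle\nabla\phi(\bU),\w(\bU)\rangle\le\tau\,\E_0\big[\dive\w(\bU)-\langle\nabla V(\bU),\w(\bU)\rangle\big]\le(2Mq+D)\tau .
\end{equation}

\smallskip\noindent\emph{Step 2: subgradients and second differences.}
Set $r=2\sqrt q\,h$ and $\Delta_j(\bu)=\phi(\bu+r\be_j)+\phi(\bu-r\be_j)-2\phi(\bu)$, where the $\be_j$ are the coordinate vectors. Let $\phi$ be differentiable at $\bu$, and let $\|\z(c)-\bu\|\le h$. The function
\[
\Phi(\bv)=\phi(\bv)-\phi(\bu)-\langle\nabla\phi(\bu),\bv-\bu\rangle+\tfrac\lambda4\|\bv-\bu\|^2
\]
is convex and nonnegative. The vector $\bm t=\bs(c)-\nabla\phi(\bu)+\frac\lambda2(\z(c)-\bu)$ is a subgradient of $\Phi$ at $\z(c)$. A step of length $h$ from $\z(c)$ along $\bm t$ shows that $h\|\bm t\|$ is at most the maximum of $\Phi$ on the ball of radius $2h$ around $\bu$. This ball lies in the convex hull of the points $\bu\pm r\be_j$, so
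\[
h\|\bm t\|\le\sum_{j=1}^q\big[\Phi(\bu+r\be_j)+\Phi(\bu-r\be_j)\big]=\sum_{j=1}^q\Delta_j(\bu)+2q^2\lambda h^2 .
\]
Consequently,
\begin{equation}\label{eq:pointwise}
\|\bs(c)-\nabla\phi(\bu)\|\le\frac1h\sum_{j=1}^q\Delta_j(\bu)+C\lambda h .
\end{equation}

\smallskip\noindent\emph{Step 3: averaging the second differences.}
Let $\omega=\|\w\|\varrho$ on $K$ and $\omega=0$ elsewhere, so that $\int\omega=\E_0\|\w(\bU)\|$. Almost everywhere in $K$, one has $\|\nabla\omega\|\le2M\varrho+(D+\tau^{-1})\omega$. Let $\bu_0$ be the center of a ball of radius $1/D$ in $K$. Then $\langle\bu-\bu_0,\bm n\rangle\ge1/D$ on $\partial K$, and
\[
\int_{\partial K}\omega\le D\int_K\dive\big(\omega\,(\bu-\bu_0)\big)\le D\Big(q\int\omega+\int_K\|\nabla\omega\|\Big).
\]
The total variation of $\omega$ on $\R^q$ thus satisfies
\[
\mathrm{Var}(\omega)=\int_K\|\nabla\omega\|+\int_{\partial K}\omega\le C\Big(M+\frac1\tau\int\omega\Big).
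\]
A change of variables gives
\[
\int\Delta_j\,\omega=\int\big[\phi(\bu+r\be_j)-\phi(\bu)\big]\big[\omega(\bu)-\omega(\bu+r\be_j)\big]\,d\bu\le r^2\,\mathrm{Var}(\omega).
\]
Multiply~\eqref{eq:pointwise} by $\|\w(\bu)\|$, average under $P_0$ and add~\eqref{eq:stein}. For $S=\langle\bs(X),\w(\bU)\rangle$, this yields
\begin{equation}\label{eq:P0}
\E_0S\le Ch(\tau^{-1}+\lambda)\,\E_0\|\w(\bU)\|+CM\tau .
\end{equation}

\smallskip\noindent\emph{Step 4: return to the catalog.}
The density of $P_0$ with respect to $P$ is proportional to
\[
L=\frac{1-\theta^2}{a(\bU)}\,e^{(\phi(\z(X))-\phi(\bU))/\tau}.
\]
The first factor lies in $[1-\theta,1+\theta]$, and the exponent is at most $h/\tau\le1$ in absolute value. Hence $|L-1|\le\theta+4h/\tau$ and $L\le6$. Since $|S|\le\|\w(\bU)\|$,
\[
\E S\le\E[LS]+(\theta+4h/\tau)\,\E\|\w(\bU)\| .
\]
Multiplying~\eqref{eq:P0} by $\E L$ gives $\E[LS]\le6Ch(\tau^{-1}+\lambda)\E\|\w(\bU)\|+6CM\tau$. This proves the claim with $\w(\bU)$ in place of $\w(\z(X))$. If $\vartheta\ge1$, the lemma is trivial. Otherwise, replacing $\w(\bU)$ by $\w(\z(X))$ costs at most $4Mh\le4M\tau$.
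\end{proof}

The indices are now restored, and $\bZ=\z(\hat\x)$ denotes the descriptor of the output. The two lemmas combine as follows.

\begin{proposition}[Latent variational inequality]\label{prop:vi}
Let $\tilde F$ satisfy~\eqref{eq:lip} and $|\tilde F-F|\le\tau^2/n$. Let $\bs=(\bs_1,\dots,\bs_n)$ be a Borel field with $\|\bs_i\|\le1$, such that
\begin{equation}\label{eq:subgrad}
n\tilde F(\bv)\ge n\tilde F(\bu)+\langle\bs(\bu),\bv-\bu\rangle-\tfrac\lambda4\|\bv-\bu\|^2
\end{equation}
whenever $\bu$ and $\bv$ differ in one block. Let $\bY:K\to K$ be Borel, with each $\bY_i$ being $M$-Lipschitz in the $i$-th block, $M\ge1$. Then, with $\vartheta$ as in Lemma~\ref{lem:parts},
\[
\frac1n\,\E\langle\bs(\bZ),\bZ-\bY(\bZ)\rangle\le\frac\vartheta n\sum_{i=1}^n\E\|\bZ_i-\bY_i(\bZ)\|+CM\tau .
\]
\end{proposition}

\begin{proof}
Assume $\vartheta<1$, since the claim is trivial otherwise. For $\bu=\z(\x)$, define
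\[
J_i(\x)=\langle\bs_i(\bu),\bu_i-\bY_i(\bu)\rangle-\vartheta\|\bu_i-\bY_i(\bu)\|\in[-2,2].
\]
Fix $\x_{-i}$, and let $\phi$ be $n\tilde F$ as a function of its $i$-th block. By~\eqref{eq:subgrad}, the function $\phi+\frac\lambda4\|\cdot\|^2$ has an affine support at every point, so Lemma~\ref{lem:parts} applies. The law in that lemma has a density between $e^{-2\tau}$ and $e^{2\tau}$ with respect to $\pi(\cdot\mid\x_{-i})$. It follows that $\int J_i\,d(\nu H_i)\le CM\tau$ for every $\nu$, and
\[
\int J_i\,d\nu_k\le CM\tau+4\,\TV(\nu_k,\nu_kH_i).
\]
Average over $i$ and $k$, and apply Lemma~\ref{lem:equilibrium}.
\end{proof}

\subsection{Joint local minima and global minima}\label{sec:main}

The main result is obtained by taking the latent proximal map as the test map.

\begin{theorem}[Distance-free optimization]\label{thm:main}
Let $f\in\mathcal F_\lambda$ for an $(h,\theta)$-regular encoding. If~\eqref{eq:budget} holds and $\lambda\tau\le1$, then the output of Algorithm~\ref{algo} satisfies
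\begin{equation}\label{eq:main}
\E\,\Gamma_\lambda(\hat\x)\le\eden\big(\theta+Ch/\tau\big)+C\tau .
\end{equation}
If $\lambda h\le1$, the choice $\tau=\eres(h)$ is admissible and gives
\[
\E\,\Gamma_\lambda(\hat\x)\le C\big(\eden(\theta)+\eres(h)\big).
\]
For $\lambda=0$, this choice gives $\E f(\hat\x)-\inf f\le\theta+C\sqrt h$ with $\lceil nh^{-(q+3)/2}/(1-\theta)\rceil$ evaluations.
\end{theorem}

\begin{proof}
Take $\tilde F=F$. Let $\bs(\bu)+\frac\lambda2\bu$ be the subgradient of least norm of the convex function $nF+\frac\lambda4\|\cdot\|^2$ at $\bu$. Then~\eqref{eq:subgrad} holds for all $\bu$ and $\bv$, and~\eqref{eq:lip} implies $\|\bs_i\|\le1$.

If $\lambda=0$, let $\bY$ be constant and equal to a minimizer of $F$ on $K$. Otherwise, let $\bY(\bu)$ minimize $nF(\bv)+\frac\lambda2\|\bv-\bu\|^2$ over $\bv\in K$. This function of $\bv$ is $\frac\lambda2$-strongly convex. Adding its quadratic growth inequalities for two centers $\bu$ and $\bu'$ gives
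\[
\tfrac\lambda2\|\bY(\bu)-\bY(\bu')\|^2\le\lambda\langle\bY(\bu)-\bY(\bu'),\bu-\bu'\rangle .
\]
In both cases $\bY$ is $2$-Lipschitz.

Set $\rho=n^{-1/2}\|\bZ-\bY(\bZ)\|\in[0,1]$. Since $\z(\X)\subseteq K$, inequality~\eqref{eq:subgrad} gives
\[
\Gamma_\lambda(\hat\x)\le F(\bZ)-F(\bY(\bZ))-\tfrac\lambda2\rho^2\le\tfrac1n\langle\bs(\bZ),\bZ-\bY(\bZ)\rangle-\tfrac\lambda4\rho^2 .
\]
Moreover, $\frac1n\sum_i\|\bZ_i-\bY_i(\bZ)\|\le\rho$. Proposition~\ref{prop:vi} therefore yields
\[
\E\,\Gamma_\lambda(\hat\x)\le\E\big[\vartheta\rho-\tfrac\lambda4\rho^2\big]+C\tau\le\eden(\vartheta)+C\tau .
\]
Because $\lambda\le1/\tau$, one has $\vartheta\le\theta+Ch/\tau$, which proves~\eqref{eq:main}.

Finally, let $\lambda h\le1$ and $\tau=\eres(h)$. Then $h\le\tau\le1$ and $\lambda\tau\le(\lambda h)^{2/3}\le1$. Either $h/\tau=\tau$ or $h^2/(\lambda\tau^2)=\tau$, so $\eden(h/\tau)\le\tau$. The remaining claims follow from $\eden(s+Ct)\le4\eden(s)+4C^2\eden(t)$ and, for $\lambda=0$, directly from~\eqref{eq:main}.
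\end{proof}

Since nonsmooth objectives are allowed, relaxable constraints $g_j\le0$, $j\in J$, can be merged into the objective. Here $J$ is finite, and one evaluation returns $f$ and all the $g_j$.

\begin{corollary}[Convex constraints]\label{cor:constraints}
Let $f$ and all the $g_j$ belong to $\mathcal F_0$ for a common $(h,\theta)$-regular encoding. Let $2(\theta+C\sqrt h)\le\varepsilon\le1$ and $\beta\in(0,1)$. Suppose that some point satisfies $\max_jg_j\le-\varepsilon$, and let $f_\varepsilon$ be the infimum of $f$ over such points. Then $O(nh^{-(q+4)/2}\log\frac2\beta)$ evaluations produce, with probability at least $1-\beta$, a feasible point $\x$ with $f(\x)\le f_\varepsilon+2\varepsilon$. The bound does not depend on $|J|$.
\end{corollary}

\begin{proof}
Evaluate $f$ at any point $\y$. The grid $f(\y)+\varepsilon\mathbb Z$ has $O(1/\varepsilon)$ levels $t$ in $[f(\y)-1,f(\y)+3]$. For each of them, run Algorithm~\ref{algo} $\lceil\log_2\frac1\beta\rceil$ times on $\max\{f-t,\max_jg_j\}\in\mathcal F_0$, and keep the best feasible output overall. One level lies in $[f_\varepsilon+\varepsilon,f_\varepsilon+2\varepsilon]$. For this level, the infimum of the merged function is at most $-\varepsilon$. By Theorem~\ref{thm:main} and Markov's inequality, each run returns a nonpositive value with probability at least $1/2$.
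\end{proof}

\subsection{Clarke stationarity in the categorical variables}\label{sec:clarke}

Weak convexity can be dropped if the catalogs are finer.

\begin{theorem}[Lipschitz objectives]\label{thm:clarke}
Let $f$ be latently Lipschitz for an $(h,\theta)$-regular encoding. Let $0<\delta\le1$ and $h\le\delta^5/n$. If $\tau=\delta^2$ and~\eqref{eq:budget} holds, then $\E\,\chi_{3\delta}(\hat\x)\le\theta+C\delta$.
\end{theorem}

\begin{proof}
Let $\bm\zeta$ be independent of the algorithm, with independent blocks uniform in the unit balls. Shifting one block of $r\bm\zeta$ by a vector of length $t$ changes its law by at most $Ct/r$ in total variation.

Set $\eta=\tau^2/n$, $\tilde F(\bu)=\E F(\bu+\eta\bm\zeta)$ and $\bs=n\nabla\tilde F$. Then $\tilde F$ satisfies~\eqref{eq:lip}, $|\tilde F-F|\le\eta$ and $\nabla\tilde F(\bu)\in\partial_\eta F(\bu)$. Each $\bs_i$ is $C/\eta$-Lipschitz in the $i$-th block. Thus~\eqref{eq:subgrad} holds with $\lambda=C/\eta$, and $\vartheta\le\theta+C\delta$.

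Let $\bW=\bZ+\delta\bm\zeta$ and $\bv(\bW)=\E[\nabla\tilde F(\bZ)\mid\bW]$. Almost surely,
\[
\bv(\bW)\in\partial_{\delta+\eta}F(\bW)\subseteq\partial_{3\delta}F(\bZ),
\]
and the blocks of $\bv(\bW)$ have norm at most $1/n$. Let $\bm b$ be a Borel map into $K$ such that $\bm b(\bW)$ minimizes $\langle\bv(\bW),\cdot\rangle$ on $K$. Define $\bY(\bu)=\E\,\bm b(\bu+\delta\bm\zeta)\in K$. Each $\bY_i$ is $C/\delta$-Lipschitz in the $i$-th block. Conditioning first on $\bW$ and then on $\bZ$ gives
\begin{align*}
\E\,\chi_{3\delta}(\hat\x)&\le\E\langle\bv(\bW),\bW-\bm b(\bW)\rangle+\delta
=\E\langle\nabla\tilde F(\bZ),\bW-\bm b(\bW)\rangle+\delta\\
&=\tfrac1n\E\langle\bs(\bZ),\bZ-\bY(\bZ)\rangle+\delta .
\end{align*}
By Proposition~\ref{prop:vi}, this is at most $\vartheta+C\tau/\delta+\delta\le\theta+C\delta$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

This section shows that both terms in Theorem~\ref{thm:main} are necessary. The hard functions are convex, so they belong to every class $\mathcal F_\lambda$.

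\subsection{Construction of hard problems}

The construction starts from a separable function and from one supporting hyperplane at each point of $\X$. The hyperplanes are tilted according to hidden signs. Deleting a few of them lowers the minimum, and changes no value that an algorithm is likely to see.

All variables share a finite set of categories $\X_0$. Fix $\lambda\ge0$, a unit vector $\be\in\R^q$, and numbers $0<\gamma\le1$ and $R>0$ with
\begin{equation}\label{eq:params}
8h\le\gamma R\qquad\text{and}\qquad72\lambda R\le\gamma .
\end{equation}
Suppose that the following objects are given for each sign $\sigma=\pm1$.
\begin{itemize}
\item[(H1)] A convex set $K^\sigma$ that contains $\bm0$ and $-\sigma R\be$, and a map $\z^\sigma:\X_0\to K^\sigma$ with $h$-dense image.
\item[(H2)] A convex $1$-Lipschitz function $\psi^\sigma$ with $\psi^\sigma(\bm0)=0$ and $\psi^\sigma(\bu)\ge\min\{2\lambda\|\bu\|^2,\|\bu\|/3\}$, such that $b(c)=\psi^\sigma(\z^\sigma(c))$ does not depend on $\sigma$.
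\item[(H3)] Affine $1$-Lipschitz functions $A_c^\sigma$, $c\in\X_0$, with $A_c^\sigma(\z^\sigma(c'))\le b(c')$ for all $c'$, and equality for $c'=c$.
\item[(H4)] Numbers $\mu(c)\in[\gamma R,R]$ and $t(c)\in[-R,R]$, independent of $\sigma$, with $A_c^\sigma(-\sigma R\be)=-\mu(c)-\sigma t(c)$.
\end{itemize}
A vector $\bsig\in\{\pm1\}^n$ defines the encoding in which the $i$-th variable uses $\z^{\sigma_i}$.

\begin{lemma}[Hidden descent]\label{lem:hidden}
Assume~\eqref{eq:params} and {\rm(H1)--(H4)}. Consider an algorithm that knows these objects but not $\bsig$, and that uses $N\le\frac12e^{\gamma^2n/8}-1$ evaluations. There are a vector $\bsig$ and a function $f\in\mathcal F_0$, for the encoding defined by $\bsig$, on which the output satisfies $\Gamma_\lambda\ge\gamma R/4$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
Call $\x\in\X_0^n$ \emph{typical} for $\bsig$ if $\frac1n\sum_iA_{x_i}^{\sigma_i}(-\sigma_iR\be)\le-\gamma R/2$. Define
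\[
F_{\bsig}(\bu)=\max_{\x\text{ typical}}\ \frac1n\sum_{i=1}^nA_{x_i}^{\sigma_i}(\bu_i),
\]
with $F_{\bsig}=0$ if no point is typical. This function is convex and satisfies~\eqref{eq:lip}. Let $f_{\bsig}$ be the corresponding blackbox. By (H3), it coincides at every typical point with $f_0(\x)=\frac1n\sum_ib(x_i)$, which does not depend on $\bsig$.

For fixed $\x$ and uniform $\bsig$, property (H4) and Hoeffding's inequality show that $\x$ fails to be typical with probability at most $e^{-\gamma^2n/8}$. Fix the random seed of the algorithm and answer its queries with $f_0$. With probability at least $1/2$ over $\bsig$, the queries and the output are all typical. In that event, the run on $f_{\bsig}$ is the same as the run on $f_0$. Averaging over the seed gives a vector $\bsig$ for which the output on $f_{\bsig}$ is typical with probability at least $1/2$.

It remains to bound the gap of a typical point. The following claim is used: for every $c$ and $\sigma$, there is $c'\in\X_0$ such that, for all $c''\in\X_0$,
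\begin{equation}\label{eq:move}
A_{c''}^\sigma(\z^\sigma(c'))+\tfrac\lambda2\|\z^\sigma(c')-\z^\sigma(c)\|^2\le b(c)+A_{c''}^\sigma(-\sigma R\be)+\tfrac14\gamma R .
\end{equation}
Write $\bu=\z^\sigma(c)$ and $P=1/(6\lambda)\in(0,\infty]$. By~\eqref{eq:params}, $h\le R\le P/12$.

If $\|\bu\|\le P$, choose $\z^\sigma(c')$ within $h$ of $-\sigma R\be$. The left side of~\eqref{eq:move} is at most
\[
A_{c''}^\sigma(-\sigma R\be)+h+\lambda\|\bu\|^2+4\lambda R^2 .
\]
Here $\lambda\|\bu\|^2\le b(c)$ by (H2), and $h+4\lambda R^2\le\gamma R/4$ by~\eqref{eq:params}.

If $\|\bu\|>P$, then $\psi^\sigma(\bu)\ge\|\bu\|/3$. By convexity, the value of $\psi^\sigma$ at $(1-P/\|\bu\|)\bu$ is at most $b(c)-P/3$. Choose $\z^\sigma(c')$ within $h$ of that point. By (H3), the left side of~\eqref{eq:move} is at most
\[
b(c)-\tfrac P3+h+\tfrac\lambda2(P+h)^2\le b(c)-\tfrac P6+h\le b(c)-2R+\tfrac14\gamma R .
\]
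Since $A_{c''}^\sigma(-\sigma R\be)\ge-2R$ by (H4), the claim holds in this case too.

Now let $\x$ be typical, and let $y_i$ be the category $c'$ associated with $(x_i,\sigma_i)$. Average~\eqref{eq:move} over $i$ with $c''=x_i''$, and maximize over the typical points $\x''$. This gives
\[
f_{\bsig}(\y)+\tfrac\lambda2\dlat(\x,\y)^2\le f_0(\x)-\tfrac14\gamma R=f_{\bsig}(\x)-\tfrac14\gamma R .\qedhere
\]
\end{proof}

\subsection{Results with the exact encoding}

The first lower bound holds on every well-separated catalog, in any latent dimension.

\begin{theorem}[The resolution term]\label{thm:exact}
Let $(1+\lambda)h\le\kappa$. Let all variables share one encoding $\z_0:\X_0\to K_0$, whose descriptors are $h$-dense and at mutual distances at least $h/D$. Consider an algorithm that knows this encoding and uses at most $\frac12e^{hn/(32D^2)}-1$ evaluations. There is $f\in\mathcal F_0$ on which its output satisfies $\Gamma_\lambda\ge\eres(h)/(1152D^2)$ with probability at least $1/2$.
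\end{theorem}

\begin{proof}
Translate $K_0$ so that it contains the ball of radius $1/D$ around $\bm0$, and take $\z^+=\z^-=\z_0$. The encoding then reveals nothing about $\bsig$. Set
\[
r=\eres(h),\qquad\gamma=\frac{h}{2Dr},\qquad R=\frac{r^2}{144Dh},\qquad\text{so that}\qquad\gamma R=\frac r{288D^2}.
\]
One has $r/h\ge((1+\lambda)h)^{-1/3}$ and $\lambda r\le(\lambda h)^{2/3}$. For small $\kappa$, it follows that $r\ge2304D^2h$ and $\lambda r\le1/4$. Hence $8h\le\gamma R$, $\gamma\le1/4$ and $r\le R$. The inequality $\lambda r^3\le h^2$ gives $72\lambda R\le\gamma$, and $r^2\le h$ gives $R\le1/D$. Thus~\eqref{eq:params} and (H1) hold.

Let $\psi^\pm=\psi$ be the Huber function, equal to $\|\bu\|^2/(2r)$ for $\|\bu\|\le r$ and to $\|\bu\|-r/2$ otherwise. It satisfies (H2). Write $\z_c=\z_0(c)$. Let $\iota_c=1$ if $\|\z_c\|\le r/2$, and $\iota_c=0$ otherwise. Define
\[
A_c^\sigma(\bu)=\psi(\z_c)+\langle\nabla\psi(\z_c)+\sigma\gamma\iota_c\be,\ \bu-\z_c\rangle .
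\]
If $\iota_c=0$, this is a tangent of $\psi$. If $\iota_c=1$, its slope is at most $\frac12+\gamma\le1$. In the latter case, along any ray from $\z_c$, the excess of $\psi$ over its tangent is a convex function of the distance $s$, equal to $s^2/(2r)$ for $s\le r/2$. It is therefore at least $\gamma s$ for all $s\ge h/D$. The separation of the descriptors now gives (H3).

The identity in (H4) holds with
\[
\mu(c)=\frac{\min\{\|\z_c\|^2,r^2\}}{2r}+\iota_c\gamma R
\qquad\text{and}\qquad
t(c)=R\langle\nabla\psi(\z_c),\be\rangle+\iota_c\gamma\langle\be,\z_c\rangle .
\]
If $\iota_c=0$, then $\gamma R\le r/8\le\mu(c)\le r/2\le R$ and $|t(c)|\le R$. If $\iota_c=1$, then $\gamma R\le\mu(c)\le r/4\le R$ and $|t(c)|\le R/2+\gamma r/2\le R$. Lemma~\ref{lem:hidden} applies, and $\gamma^2\ge h/(4D^2)$.
\end{proof}

By Proposition~\ref{prop:weights}~i) and Theorem~\ref{thm:main}, Algorithm~\ref{algo} attains this accuracy, up to a constant factor, on each of these catalogs when it is given the Voronoi volumes alone.

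\subsection{Results with an approximate distance}

The second lower bound shows that errors in the volumes cannot be repaired by learning.

\begin{theorem}[The density term]\label{thm:approx}
Let $0<\theta<1$, $0<h\le\eden(\theta)/5184$, $\ell=\lceil1/h\rceil$ and $\X=\mathcal G_\ell^{\,n}$. Consider an algorithm that uses at most $\frac12e^{\theta^2n/72}-1$ evaluations. There is a scalar encoding, $(h,\theta)$-regular for uniform weights and satisfying
\begin{equation}\label{eq:bilip}
1-\theta\le\frac{z_i(c)-z_i(c')}{c-c'}\le1+\theta\qquad\text{for all $i$ and all }c\ne c',
\end{equation}
and there is $f\in\mathcal F_0$ for this encoding, such that the output satisfies $\Gamma_\lambda\ge\eden(\theta)/2592$ with probability at least $1/2$.
\end{theorem}

\begin{proof}
Set $\theta'=\min\{\theta,\frac12\}$, $\gamma=\theta'/(1+\theta')$ and $R=\min\{\frac12,\gamma/(72\lambda)\}$. Then $\gamma\ge\theta/3$ and $\gamma R\ge\eden(\theta)/648$, so~\eqref{eq:params} holds. With $\be=1$, define
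\[
z^\sigma(c)=c-\sigma\theta'|c|,\qquad
\psi^\sigma(u)=\frac{|u|+\sigma\theta'u}{1+\theta'},\qquad
A_c^\sigma(u)=\frac{\sign c+\sigma\theta'}{1+\theta'}\,u .
\]
The interval $K^\sigma=z^\sigma([-\frac12,\frac12])$ has length one and contains $0$ and $-\sigma/2$. The maps $z^\sigma$ satisfy~\eqref{eq:bilip} and (H1). Regularity follows from Proposition~\ref{prop:weights}~ii).

One has $\psi^\sigma(u)\ge|u|/3$ and $\psi^\sigma(z^\sigma(c))=(1-\theta')|c|$, which gives (H2). The function $A_c^\sigma$ supports $\psi^\sigma$ at $z^\sigma(c)$, which gives (H3). Finally, (H4) holds with $\mu(c)=\gamma R$ and $t(c)=R\sign(c)/(1+\theta')$. Lemma~\ref{lem:hidden} concludes.
\end{proof}

In this theorem, the labels already give the order of the descriptors and their distances within a factor $1\pm\theta$. The algorithm may refine this information by cross-validation, maximum likelihood or any other method.

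\subsection{The optimal accuracy}

The upper and lower bounds combine into the following characterization.

\begin{theorem}[Optimal accuracy]\label{thm:optimal}
Let $\lambda\ge0$, $0\le\theta<1$ and $0<(1+\lambda)h\le\kappa$, and set $\varepsilon_\star=\eden(\theta)+\eres(h)$. Consider the problems with $n$ variables that belong to $\mathcal F_\lambda$ for some encoding that is $(h,\theta)$-regular for uniform weights.
\begin{enumerate}
\item[i)] On all of them, Algorithm~\ref{algo} achieves $\E\,\Gamma_\lambda\le C\varepsilon_\star$ with $\lceil n\,\eres(h)^{-q-3}/(1-\theta)\rceil$ evaluations.
\item[ii)] Every algorithm that uses at most $\frac12e^{\kappa hn}-1$ evaluations has $\E\,\Gamma_\lambda\ge\kappa\varepsilon_\star$ on one of them.
\end{enumerate}
\end{theorem}

\begin{proof}
Part i) is Theorem~\ref{thm:main}. If $\eres(h)\ge\eden(\theta)$, part ii) follows from Theorem~\ref{thm:exact} applied to $\mathcal G_{\lceil1/h\rceil}$. Otherwise, $\eden(\theta)>\eres(h)\ge5184h$ for small $\kappa$, and Theorem~\ref{thm:approx} applies. In this case $\theta^2\ge h$. Indeed, if $\lambda\le\sqrt h$, then $\theta\ge\eres(h)=\sqrt h$. If $\lambda>\sqrt h$, then $\theta^2\ge\lambda\,\eres(h)=(\lambda h)^{2/3}\ge h$.
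\end{proof}

The linear dependence on $n$ cannot be improved by more than a logarithm in the convex case. On $\mathcal G_\ell^{\,n}$ with $\ell\ge2$, the functions $\frac1n\langle\bsig,\x\rangle$ take fewer than $2n\ell$ values in total. For a fixed seed, an algorithm with $N$ evaluations thus has at most $(2n\ell)^N$ possible outputs. By Hoeffding's inequality, each output is within $1/8$ of the minimum for at most a fraction $e^{-n/32}$ of the vectors $\bsig$. Success with probability $1/2$ therefore requires $N=\Omega(n/\log(n\ell))$.

\section{Discussion}\label{sec:discussion}

This work identifies the accuracy that a subexponential budget can reach on convex and weakly convex blackboxes with regular hidden encodings. A sampler that ignores the geometry attains it with a number of evaluations linear in the number of variables. Its guarantee is an approximate form of the strongest local minimum of~\cite{CatMADS}, taken with respect to the true distance. For solver design, the results suggest a different use of prior knowledge: it can serve to weight the categories, so that clusters of near-duplicates are not oversampled.

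The model has limits. The upper bounds are informative when the catalogs are rich, the latent dimension is small and the variables have comparable influence. The lower bounds take effect when $hn$ or $\theta^2n$ is large, and the constants have not been optimized. The test problems of~\cite{CatMADS} have at most three categorical variables, so the results do not conflict with the gains reported there. A distance may also reduce the polynomial factors in the budget, and the lower bounds rely on nonsmooth functions. Neither the power of $\tau$ in~\eqref{eq:budget} nor the condition $h\le\delta^5/n$ in Theorem~\ref{thm:clarke} is claimed to be optimal. No computational experiments were performed; testing Algorithm~\ref{algo} as a search step of \catmads is left to future work.

\end{document}
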